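# Selection Consistency and Exact Learning Rates for Kernel Regression with a Derivative Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric variable selection, a function of $d$ variables is learned from noisy values, together with the set of variables on which it depends. Rosasco, Villa, Mosci, Santoro and Verri (2013) proposed adding to kernel ridge regression a group lasso penalty on the empirical partial derivatives. They proved that this estimator keeps all relevant variables. They left open whether it discards the irrelevant ones, and how fast it learns. We answer both questions for independent uniform covariates. The estimator is not selection consistent in general: with any continuously differentiable product Sobolev model, and throughout the standard range of consistent tunings, it selects an irrelevant variable with probability tending to one. The cause is the discretization of the penalty. Exact selection is nevertheless possible, and we give one universal kernel that achieves it for every target in its hypothesis space. Finally, for the Sobolev kernel of smoothness $s$ and targets with $p\le d-4$ relevant variables, we show that the squared error under the best tuning has exact order $n^{-(2s-1)/(2s+d-3)}$. This rate does not depend on $p$: the penalty saves more than one dimension and fewer than two.

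## 1 Introduction

Many regression problems involve a large number of measured variables, of which only a few influence the response. In linear models, the lasso finds these variables by solving a convex problem. When the covariates are weakly correlated, it recovers exactly the relevant set, and its error depends mainly on the size of that set [17, 19].

A nonlinear function has no coefficients to penalize, but it has partial derivatives. Rosasco et al. [15] therefore proposed the estimator

$$
\hat f=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+2\tau\sum_{a=1}^d\Big(\frac1n\sum_{i=1}^n\partial_af(x_i)^2\Big)^{1/2}+\lambda\|f\|_{\mathcal H}^2, \tag{1}
$$

where $\mathcal H$ is a reproducing kernel Hilbert space (RKHS). A variable is discarded when its partial derivative vanishes at every sample point. The problem is convex, allows arbitrary interactions, and needs no search over subsets.

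Let $R$ be the set of relevant variables and $\hat R$ the selected set. It is shown in [15] that $\hat f$ is consistent and that $\mathbb P(R\subseteq\hat R)\to1$. The reverse inclusion and error rates were left for future work. We study these two questions. Does the penalty remove the irrelevant variables? Does the learning rate depend on $|R|$ instead of $d$?

With a linear kernel, (1) is the elastic net, which correlated covariates can defeat [10]. We therefore take the covariates independent, so that any failure comes from the nonparametric method itself. We obtain three results.

- **Selection can fail.** We give a spectral criterion under which $\mathbb P(R\subsetneq\hat R)\to1$. It covers all product Sobolev kernels regular enough for (1), with any number of irrelevant variables. It also covers periodic Gaussian kernels and sufficiently smooth isotropic Sobolev kernels with one irrelevant variable. The reverse inclusion is thus false in general.
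- **Selection can succeed.** We give one universal kernel, symmetric in the variables and independent of $n$, for which $\mathbb P(\hat R=R)\to1$ for every target in $\mathcal H$. No thresholding or refitting is used.
- **The rate does not adapt to sparsity.** For Sobolev kernels we prove matching upper and lower bounds. The rate is that of an unstructured problem in a dimension strictly between $d-2$ and $d-1$. The lower bound holds for all $(\tau,\lambda)$ simultaneously.

### 1.1 Related work

**Settings.** Exact support recovery is well understood for the lasso [17, 19], for the group lasso and multiple kernel learning [1], and for sparse additive models [14]. Without additivity, Comminges and Dalalyan [5] determine when selection is statistically possible. In fixed dimension, a function of $p$ variables with smoothness $s$ can be learned with squared error $n^{-2s/(2s+p)}$ by comparing all subsets, and this rate is optimal [16].

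**Methods.** Local procedures estimate derivatives near a point and then select variables [3, 11]. Among global kernel methods, the penalty in (1) has been extended to structured groups of variables [7]. Follain and Bach [6] study a related penalty expressed in a Hermite basis. Other methods learn the gradient as a separate function [18], threshold the gradient of a ridge estimate [8], or add a second penalized stage [12].

**Theory.** Selection consistency is known for the methods of [8, 12, 18], which are different estimators from (1). For (1) with a universal kernel, we know of no earlier proof or disproof of selection consistency, and of no sharp rate.

Our proofs use several existing ideas. We study selection through the multipliers of a constrained problem, as in the primal-dual witness method [17]. We split the spectrum into the part that a differential operator annihilates and the part that it sees, and measure the latter by a mixed trace. This capacity decomposition is due to Brogat-Motte et al. [4], who use it for quadratic penalties. The spectrum in Theorem 3.2, and its division into low and high frequencies, are modeled on benign overfitting [2]. Fitting noise with disjoint bumps is a device from [13].

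## 2 Kernel regression with a derivative penalty

### 2.1 Problem setup

Fix $d\ge2$ and let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We observe

$$
y_i=f^*(x_i)+\varepsilon_i,\qquad x_i\in\mathbb T^d,\qquad i=1,\dots,n.
$$

Let $P$ be the uniform distribution and $P_n$ the empirical distribution. Their $L^2$ inner products are $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. We write $e_k(x)=e^{ik\cdot x}$ and $f=\sum_{k\in\mathbb Z^d}f_ke_k$.

The relevant and irrelevant variables are

$$
R=\{a:\partial_af^*\ne0\},\qquad I=\{1,\dots,d\}\setminus R.
$$

We split frequencies as $k=(k_R,k_I)$ and write $D=(\partial_b)_{b\in I}$.

The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. "With high probability" means with probability tending to one.

### 2.2 The estimator

For $\tau\ge0$ and $\lambda>0$, problem (1) has a unique solution. It selects the set

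$$
\hat R=\{a:\|\partial_a\hat f\|_n\neq0\}.
$$

The solution is characterized by the existence of vectors $z_a\in\mathbb R^n$ such that

$$
\langle y-\hat f,g\rangle_n=\tau\sum_{a=1}^d\langle z_a,\partial_ag\rangle_n+\lambda\langle\hat f,g\rangle_{\mathcal H}\qquad\text{for all }g\in\mathcal H, \tag{2}
$$

where $\|z_a\|_n\le1$ for all $a$, and $z_a=\partial_a\hat f/\|\partial_a\hat f\|_n$ on the sample for $a\in\hat R$.

## 3 Main results

Section 3.1 lists the assumptions. Sections 3.2 and 3.3 give the negative and positive results on selection, and Section 3.4 gives the learning rate. Full proofs are in Appendix A.

### 3.1 Assumptions

**Assumption 1 (Independent covariates).** The $x_i$ are i.i.d. with law $P$. The $\varepsilon_i$ are i.i.d. and independent of the covariates, with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**Assumption 2 (Stationary $C^2$ kernel).** The kernel is $\sum_k\mu_ke_k(x-x')$, where $\mu_k>0$ is unchanged by sign changes of the coordinates of $k$, and $\sum_k(1+|k|^2)\mu_k<\infty$.

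The kernel is then universal, $\|f\|_{\mathcal H}^2=\sum_k|f_k|^2/\mu_k$, and $\mathcal H$ embeds continuously in $C^1$.

**Assumption 3 (Attainability).** The target $f^*$ belongs to $\mathcal H$.

These assumptions favor the method. In the population version of (1), averaging a function over the irrelevant coordinates increases none of the three terms. The population solution therefore depends only on the variables in $R$.

**Assumption 4 (Consistent tuning).** We have $\lambda=\nu\tau$ for a fixed $\nu>0$, and $\tau=\tau_n$ is deterministic, with $\tau\to0$ and $\sqrt n\,\tau\to\infty$.

This is the regime in which [15] establish consistency. We use it only for the selection results.

### 3.2 A criterion for false selection

Set $w_k=\tau^{-2}+|k_R|^2$. For $t>0$, define

$$
\mathcal N(t)=\sum_{k_I\ne0}\frac{|k_I|^2}{|k_I|^2+t/\mu_k},\qquad
\mathcal A(t)=\frac1n\sum_{k_I\ne0}\frac{w_k}{|k_I|^2+t/\mu_k}.
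$$

The first is the effective dimension of the derivative features. The second is a weighted form of the mixed trace in [4].

A *block* is a sequence of finite sets $\Lambda=\Lambda_n\subset\{k:k_I\ne0\}$, invariant under sign changes of coordinates, such that

$$
|\Lambda|\to\infty,\qquad \max_\Lambda|k_I|\lesssim\min_\Lambda|k_I|,\qquad \max_\Lambda w_k\lesssim\min_\Lambda w_k,\qquad \max_\Lambda\mu_k\lesssim\tau.
$$

For a block, put

$$
t_\Lambda=\min_{k\in\Lambda}|k_I|^2\mu_k,\qquad W_\Lambda=\frac1n\sum_{k\in\Lambda}\frac{w_k}{|k_I|^2}.
$$

**Theorem 3.1 (False selection).** *Under Assumptions 1–4, suppose that there are $t=t_n>0$ and a block $\Lambda$ such that*

$$
\mathcal N(t)+|\Lambda|=o\Big(\frac n{\log n}\Big),\qquad
\Big(\frac t{t_\Lambda}\Big)^2\mathcal A(t)=o(W_\Lambda),\qquad W_\Lambda\to\infty. \tag{3}
$$

*Then $\mathbb P(R\subsetneq\hat R)\to1$.*

*Sketch of proof.* Suppose that $D\hat f$ vanishes on the sample. The first two conditions make the Fourier coefficients of $\hat f$ on $\Lambda$ negligible in (2). The multipliers $(z_b)_{b\in I}$ must then cancel all sampling fluctuations at these frequencies. This requires squared norm at least of order $W_\Lambda$, whereas (2) allows at most $|I|$. ∎

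The two terms of $w_k$ have different origins.

- *Label noise* contributes $\tau^{-2}$. As for the lasso, a larger penalty reduces it.
- *Discretization of the penalty* contributes $|k_R|^2$. The derivatives in the relevant directions are penalized at random points, which creates a force that varies along the irrelevant directions. This force is proportional to $\tau$, and so is the force available to cancel it. A larger penalty does not help.

### 3.3 A universal kernel with exact selection

The obstruction involves the frequencies that $n$ derivative constraints determine. A sufficiently rough kernel keeps their number below $n$ by a diverging factor.

**Theorem 3.2 (Selection consistency).** *Let*

$$
\mu_k=(2+|k|)^{-d-2}\log^{-2}(2+|k|).
$$

*Under Assumptions 1, 3 and 4, if $\tau\ge n^{-1/(d+3)}$, then $\mathbb P(\hat R=R)\to1$.*

*Sketch of proof.* We impose $Df(x_i)=0$ and show that the multipliers tend to zero. Only $o(n/\log n)$ frequencies need to be cancelled. The remaining frequencies keep the derivative Gram matrix well conditioned. ∎

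This kernel satisfies Assumption 2. Thus the same target, design and tuning can give exact selection with one kernel and false selection with another.

### 3.4 The exact learning rate

Let $\mu_k=(1+|k|^2)^{-s}$ with $s>d/2+1$, so that $\mathcal H=H^s(\mathbb T^d)$. Let $\mathcal F_p(\beta)$ consist of the functions with $\|f\|_{\mathcal H}\le1$ and exactly $p$ relevant variables, each satisfying $\|\partial_af\|\ge\beta$. Define

$$
\operatorname{err}(f)=\max\big(\|f-f^*\|,\ \|f-f^*\|_n\big),\qquad r_n^2=n^{-\frac{2s-1}{2s+d-3}}.
$$

**Theorem 3.3 (Learning rate).** *Let Assumption 1 hold and let $1\le p\le d-4$.*

*(a) Take $\lambda=r_n^2$. There is $\tau\asymp r_n$, depending only on $n,d,p,s,\sigma$, such that $\operatorname{err}(\hat f)=O_P(r_n)$ uniformly over $\mathcal F_p(\beta)$, for every $\beta>0$.*

*(b) There are $\beta,c>0$ and targets $f^*=f_n^*\in\mathcal F_p(\beta)$ such that, with high probability,*

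$$
\inf_{\tau\ge0,\ \lambda>0}\operatorname{err}(\hat f)\ge c\,r_n.
$$

*The same bound holds for $\|\hat f-f^*\|$ alone if the infimum is restricted to $\lambda\ge n^{1/2-2s/d}$.*

*Sketch of proof.* For (a), we construct an approximate solution of (2) that is linear in the noise. For (b), a small error on a low frequency of the target forces $\tau$ to be small, and a small error on a high frequency forces $\lambda$ to be small. The two penalties are then too weak to suppress the noise at a still higher frequency. ∎

The rate can be written as

$$
r_n^2=n^{-\frac{2s}{2s+d^*}},\qquad d^*=d-2+\frac{d-2}{2s-1}\in(d-2,\,d-1).
$$

It improves polynomially on the ambient rate $n^{-2s/(2s+d)}$. However, it is the same for one relevant variable as for $d-4$ of them. Part (b) covers tunings that depend on the data, so cross-validation cannot recover the sparse rate.

## 4 Examples

We apply Theorem 3.1 to standard kernels. In this section Assumptions 1–4 hold, and both $R$ and $I$ are nonempty. The proofs are in Appendix B.

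### 4.1 Example 1: Product Sobolev kernels

**Proposition 4.1.** *If $\mu_k\asymp\prod_{a=1}^d(1+k_a^2)^{-s}$ with $s>3/2$, then $\mathbb P(R\subsetneq\hat R)\to1$.*

The condition $s>3/2$ is exactly what makes derivative evaluations continuous on $\mathcal H$. The result includes products of periodic Matérn-$3/2$ or Matérn-$5/2$ kernels. For instance, selection fails for $d=2$, the target $\cos x^{(1)}$ and bounded noise.

### 4.2 Example 2: Isotropic kernels

**Proposition 4.2.** *Consider the periodic Gaussian kernel $\mu_k=e^{-\ell|k|^2}$ with $\ell>0$, or a Sobolev kernel $\mu_k\asymp(1+|k|^2)^{-s}$ with $s>d/2+1$. Then $\mathbb P(R\subsetneq\hat R)\to1$ in each of the following cases.*

*(a) $|I|=1$ and, for the Sobolev kernel, $s>d+1$.*

*(b) $|I|\ge2$ and $\tau\le n^{-1/d-\eta}$ for some $\eta>0$.*

Case (a) is driven by discretization and case (b) by label noise.

## 5 Conclusion and research directions

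Penalizing empirical partial derivatives does not reproduce the two main guarantees of the lasso, even with independent covariates. Exact selection fails for standard kernels, although it holds for a suitably rough one. For Sobolev kernels, the learning rate gains fewer than two dimensions however sparse the target is.

Our results do not classify all kernels. In particular, they do not decide selection for isotropic Sobolev or Gaussian kernels when $|I|\ge2$ and $\tau\ge n^{-1/d-o(1)}$. The positive results are proved for the uniform design in fixed dimension. Extending Theorem 3.2 to dependent covariates would require an analogue of the irrepresentable condition.

## Appendix A. Proofs

Section A.1 collects concentration bounds. Section A.2 reduces selection to the size of a Lagrange multiplier, which Sections A.3 and A.4 bound from below and above. Sections A.5 and A.6 prove the learning rate.

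### A.1 Concentration bounds

Let $T$ be the identity or a partial derivative, and let $h$ be a bounded function. The representers of $f\mapsto Tf(x)$ have bounded norm in $\mathcal H$. The variance formula for an average in a Hilbert space therefore gives

$$
\mathbb E\sup_{\|f\|_{\mathcal H}\le1}|(P_n-P)(h\,Tf)|^2\lesssim\frac{\|h\|_\infty^2}n,\qquad
\mathbb E\sup_{\|f\|_{\mathcal H}\le1}\langle\varepsilon,f\rangle_n^2\lesssim\frac1n. \tag{4}
$$

**Lemma A.1 (Empirical inner products).** *Let $T$ be the identity, $\partial_a$ or $D$, and let $p_k$ be $1$, $|k_a|$ or $|k_I|$ respectively. Let $E=-E\subset\mathbb Z^d$, and let $c_k=c_{-k}\ge0$ satisfy $p_k^2+c_k>0$ on $E$. Put*

$$
\|g\|_c^2=\sum_{k\in E}(p_k^2+c_k)|g_k|^2,\qquad
\mathfrak n=\sum_{k\in E}\frac{p_k^2}{p_k^2+c_k},\qquad \omega=\frac{\mathfrak n\log n}n.
$$

*If $\mathfrak n\le n$, then with high probability all $f,g\in\mathcal H$ with frequencies in $E$ satisfy*

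$$
|\langle Tf,Tg\rangle_n-\langle Tf,Tg\rangle|\le C(\sqrt\omega+\omega)\|f\|_c\|g\|_c.
$$

*Proof.* We use the Bernstein inequality of [9]. It states that, for i.i.d. centered symmetric matrices with $\|X_i\|\le b$, $\|\mathbb EX_i^2\|\le v$ and $\operatorname{Tr}\mathbb EX_i^2\le vm$,

$$
\mathbb P\Big(\Big\|\frac1n\sum_iX_i\Big\|>\sqrt{\frac{2vu}n}+\frac{bu}{3n}\Big)\le\frac{2mu}{e^u-u-1}\qquad(u>0).
$$

Suppose first that $E$ is finite. In the norm $\|\cdot\|_c$, the form $Tf(x_i)\cdot Tg(x_i)$ is represented by a positive operator $Y_i$ with trace $\mathfrak n$ and $\mathbb EY_i\preceq\mathrm{Id}$. Since $Y_i^2\preceq\mathfrak nY_i$, the inequality applies to $Y_i-\mathbb EY_i$ with $b=v=m=\mathfrak n$. Take $u=3\log n$. For infinite $E$, pass to the limit along increasing finite subsets. ∎

**Lemma A.2 (Norm of an average).** *Let $V_i$ be i.i.d. centered vectors in a real Hilbert space, with covariance $S$ and $\mathbb E\|V_i\|^4\lesssim(\operatorname{Tr}S)^2$. Then*

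$$
\Big\|\frac1n\sum_iV_i\Big\|^2=\frac{\operatorname{Tr}S}n\Big(1+O_P\Big(\sqrt{\frac{\|S\|}{\operatorname{Tr}S}+\frac1n}\Big)\Big).
$$

*Proof.* The mean is $\operatorname{Tr}S/n$. The diagonal and off-diagonal parts of the expanded square are uncorrelated. Their variances are at most $\mathbb E\|V_1\|^4/n^3$ and $2\operatorname{Tr}(S^2)/n^2$. Apply Chebyshev's inequality. ∎

### A.2 The constrained estimator

In Sections A.2–A.4, Assumptions 1–4 hold. Let $\tilde f$ minimize (1) subject to $Df(x_i)=0$ for all $i$. Write $\Omega_n(f)=\sum_a\|\partial_af\|_n$.

**Lemma A.3 (Convergence in $\mathcal H$).** *Both $\hat f$ and $\tilde f$ converge to $f^*$ in $\mathcal H$, in probability.*

*Proof.* Let $f$ be either estimator and put $\Delta=f-f^*$. The target is feasible in both problems. Comparing objectives, and using (4) and $\sqrt n\tau\to\infty$, gives

$$
\tau^{-1}\|\Delta\|_n^2+2\Omega_n(f)+\nu\|f\|_{\mathcal H}^2\le2\Omega_n(f^*)+\nu\|f^*\|_{\mathcal H}^2+o_P(1)\|\Delta\|_{\mathcal H}. \tag{5}
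$$

Hence $\|\Delta\|_{\mathcal H}=O_P(1)$ and $\|\Delta\|_n=o_P(1)$. The empirical covariance operator on $\mathcal H$ converges in Hilbert–Schmidt norm, so $\|\Delta\|=o_P(1)$ as well.

Split the Fourier series at a large fixed frequency. Using the $L^2$ bound below it and Cauchy–Schwarz above it, we obtain $\|\Delta\|_{C^1}=o_P(1)$ and $\langle\Delta,f^*\rangle_{\mathcal H}=o_P(1)$. Then (5) gives $\|f\|_{\mathcal H}^2\le\|f^*\|_{\mathcal H}^2+o_P(1)$, and thus $\|\Delta\|_{\mathcal H}=o_P(1)$. ∎

In particular, $R\subseteq\hat R$ with high probability. This proves Theorem 3.2 when $I$ is empty, so assume from now on that it is not.

With high probability, $\|\partial_a\tilde f\|_n$ is bounded away from zero for every $a\in R$. There is then a Lagrange multiplier $z=(z_b)_{b\in I}$ such that, for all $g\in\mathcal H$,

$$
\tau^{-1}\langle y-\tilde f,g\rangle_n-\sum_{a\in R}\frac{\langle\partial_a\tilde f,\partial_ag\rangle_n}{\|\partial_a\tilde f\|_n}-\nu\langle\tilde f,g\rangle_{\mathcal H}=\langle z,Dg\rangle_n. \tag{6}
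$$

It is unique, because trigonometric polynomials interpolate arbitrary derivatives at distinct points. Comparing (6) with (2) shows that

$$
\hat R\subseteq R\iff\hat f=\tilde f\iff\max_{b\in I}\|z_b\|_n\le1. \tag{7}
$$

Let $\mathcal H_2$ be the subspace of functions whose frequencies satisfy $k_I\ne0$, and let $u$ be the projection of $\tilde f$ on $\mathcal H_2$. Then $Du(x_i)=0$ for all $i$. For a linear functional $Y$ on $\mathcal H_2$, write $Y_k=Y(e_{-k})$, so that $Y(g)=\sum_kY_k\bar g_k$. Define

$$
m_k=\frac1\tau+\sum_{a\in R}\frac{k_a^2}{\|\partial_a\tilde f\|_n}+\frac\nu{\mu_k},\qquad
\psi_a=\frac{\partial_af^*}{\|\partial_af^*\|},
$$

$$
Z^*(g)=\tau^{-1}\langle\varepsilon,g\rangle_n-\sum_{a\in R}\langle\psi_a,\partial_ag\rangle_n.
$$

The functions $\psi_a$ are bounded and depend only on relevant variables. Hence $Z^*$, restricted to $\mathcal H_2$, is an average of i.i.d. centered functionals.

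**Lemma A.4 (Multiplier equation).** *There is a functional $Z'$ such that $Z=Z^*+Z'$ satisfies*

$$
Z(g)-\sum_km_ku_k\bar g_k=\langle z,Dg\rangle_n\qquad\text{for all }g\in\mathcal H_2. \tag{8}
$$

*For any deterministic weights $c_k\ge0$ on $\{k_I\ne0\}$, possibly depending on $n$,*

$$
\sum_kc_k|Z_k^*|^2=O_P\Big(\frac1n\sum_kc_kw_k\Big),\qquad
\sum_kc_k|Z_k'|^2=o_P\Big(\frac1n\sum_kc_kw_k\Big). \tag{9}
$$

*Proof.* Put $v_0=\tilde f-f^*$ and $v_a=\tilde f/\|\partial_a\tilde f\|_n-f^*/\|\partial_af^*\|$. Define

$$
Z'(g)=-(P_n-P)\Big[\tau^{-1}v_0g+\sum_{a\in R}\partial_av_a\,\partial_ag\Big].
$$

Write $P_n=P+(P_n-P)$ in (6). Since $f_k^*=0$ when $k_I\ne0$, this gives (8).

The first bound in (9) follows from $\mathbb E|Z_k^*|^2\lesssim w_k/n$. By (4), we also have $|Z_k'|\le\max_j\|v_j\|_{\mathcal H}\,G_k$ for random variables with $\mathbb EG_k^2\lesssim w_k/n$. Lemma A.3 gives $\max_j\|v_j\|_{\mathcal H}=o_P(1)$, which proves the second bound. ∎

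### A.3 Proof of Theorem 3.1

*Step 1: the component $u$ is small.* Apply Lemma A.1 with $T=D$ and $c_k=t/\mu_k$. Since $\mathcal N(t)=o(n/\log n)$ and $\|Du\|_n=0$, with high probability

$$
\|Du\|^2\le t\|u\|_{\mathcal H}^2.
$$

Taking $g=u$ in (8) gives

$$
\nu\|u\|_{\mathcal H}^2\le Z(u)\le\Big(\sum_{k_I\ne0}\frac{|Z_k|^2}{|k_I|^2+t/\mu_k}\Big)^{1/2}\sqrt{2t}\,\|u\|_{\mathcal H}.
$$

By (9), $\|u\|_{\mathcal H}^2=O_P(t\mathcal A(t))$. Condition (3) then yields

$$
\|Du\|=O_P\big(t\sqrt{\mathcal A(t)}\big)=o_P\big(t_\Lambda\sqrt{W_\Lambda}\big). \tag{10}
$$

*Step 2: a test function.* Let $g=\sum_{k\in\Lambda}Z_k^*e_k$, and put $J=\min_\Lambda|k_I|$ and $w=\min_\Lambda w_k$. The function $g$ is an average of i.i.d. centered elements $V_i$ of $L^2$. Their covariance $S$ satisfies

$$
\operatorname{Tr}S=\sum_{k\in\Lambda}\Big(\frac{\sigma^2}{\tau^2}+\Big\|\sum_{a\in R}k_a\psi_a\Big\|^2\Big)=\sum_{k\in\Lambda}\Big(\frac{\sigma^2}{\tau^2}+|k_R|^2\Big)\asymp|\Lambda|w,
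$$

where the cross terms cancel by sign invariance. For $h$ with frequencies in $\Lambda$,

$$
\langle Sh,h\rangle=\frac{\sigma^2}{\tau^2}\|h\|^2+\Big\|\sum_{a\in R}\psi_a\partial_ah\Big\|^2\lesssim w\|h\|^2.
$$

Also $\mathbb E\|V_i\|^4\lesssim(|\Lambda|w)^2$. By Lemma A.2, $\|g\|^2\asymp J^2W_\Lambda$ with high probability. Since $\|Dg\|\asymp J\|g\|$,

$$
Z^*(g)=\|g\|^2\asymp\sqrt{W_\Lambda}\,\|Dg\|.
$$

*Step 3: conclusion.* By (9), $Z'(g)=o_P(\sqrt{W_\Lambda})\|Dg\|$. On $\Lambda$ we have $m_k\lesssim1/\mu_k\le|k_I|^2/t_\Lambda$, because $\mu_k\lesssim\tau$ and $|k|^2\mu_k$ is bounded. By (10),

$$
\Big|\sum_km_ku_k\bar g_k\Big|\lesssim\frac{\|Du\|\,\|Dg\|}{t_\Lambda}=o_P\big(\sqrt{W_\Lambda}\big)\|Dg\|.
$$

Lemma A.1 with $E=\Lambda$ and $c_k=0$ gives $\|Dg\|_n\le2\|Dg\|$. Equation (8) now implies $\|z\|_n\gtrsim\sqrt{W_\Lambda}\to\infty$ with high probability. The theorem follows from (7) and Lemma A.3. ∎

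### A.4 Proof of Theorem 3.2

By (7), it suffices to prove $\|z\|_n=o_P(1)$. Put

$$
L=\log n,\qquad K^d=nL^{-3/2},\qquad t=\frac1{n\sqrt L},\qquad \rho=n^{1/(d+3)}\ge\frac1\tau.
$$

Divide $\{k:k_I\ne0\}$ into $E_{\rm lo}=\{|k_I|^2\mu_k\ge t\}$ and its complement $E_{\rm hi}$.

*Step 1: spectral estimates.* On $E_{\rm lo}$ we have $|k|\lesssim K$, so $|E_{\rm lo}|=o(n/L)$. On $E_{\rm hi}$ we have $\mu_k<t$, so $|k|\ge\rho$ for large $n$. It follows that

$$
\sum_{E_{\rm hi}}(w_k+|k_I|^2)\mu_k\lesssim\frac1L,\qquad
\sup_{E_{\rm hi}}|m_k\mu_k/\nu-1|=o_P(1). \tag{11}
$$

We also claim that

$$
B:=\frac1n\sum_{k_I\ne0}w_k\min\Big(\frac1{|k_I|^2},\frac{|k_I|^2\mu_k^2}{t^2}\Big)\lesssim L^{-3/2}. \tag{12}
$$

The frequencies $|k|<\rho$ contribute $O(\rho^{d+2})=o(K^d)$ to the sum. For the others, $w_k\lesssim|k|^2$ and $\mu_k/t\lesssim K^d|k|^{-d-2}$. Consider a dyadic shell $|k|\asymp Q$.

- If $Q\le K$, bound the minimum by $|k_I|^{-1/2}(\mu_k/t)^{3/4}$. The shell contributes $O(K^{3d/4}Q^{d/4})$.
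- If $Q>K$, use the second term of the minimum. The shell contributes $O(K^{2d}Q^{-d})$.

The total is $O(K^d)$, which proves (12).

*Step 2: conditioning.* For $v\in(\mathbb R^{|I|})^n$, let $v^\sharp$ be the functional $g\mapsto\langle v,Dg\rangle_n$. Give functionals the Hilbert norm $\|Y\|_*^2=\sum_{k_I\ne0}|Y_k|^2/m_k$. We show that, with high probability,

$$
\|v^\sharp\|_*^2\gtrsim\frac{\|v\|_n^2}{nL}\qquad\text{for all }v. \tag{13}
$$

Fix a nonzero smooth radial function $\chi\ge0$ supported in $\{1<|\xi|<2\}$. Let $j_0=\lceil5\log_2n\rceil$ and define

$$
c_k=j_0^{-2}\sum_{j=j_0}^{2j_0}2^{-j(d+2)}\chi(2^{-j}k),\qquad
\Gamma(x)=\sum_kc_k\,k_Ik_I^\top e_k(x).
$$

On the support of $c_k$, when $k_I\ne0$, (11) gives $c_k\lesssim\mu_k\lesssim1/m_k$. Therefore

$$
\|v^\sharp\|_*^2\gtrsim n^{-2}\sum_{i,i'}v_i^\top\Gamma(x_i-x_{i'})v_{i'}.
$$

The matrix $\Gamma(0)$ is diagonal, with entries of order $1/L$. One summation by parts gives $\|\Gamma(x)\|\lesssim2^{-j_0}/|x|$, where $|x|$ is the distance to zero on the torus. With high probability the sample is $n^{-3}$-separated, so the off-diagonal blocks in each row have total norm $O(1/n)$. This proves (13).

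Equation (8) says that $m_ku_k=Z_k-z_k^\sharp$. Since $Du$ vanishes on the sample, $z^\sharp$ is the orthogonal projection of $Z$ onto $\{v^\sharp\}$ in the norm $\|\cdot\|_*$. Write $z=\mathcal PZ$ for the resulting linear map. For any functional $Y$, put $h_Y=\sum_kY_ke_k/m_k$. Then

$$
\|\mathcal PY\|_n^2\lesssim nL\,\|Y\|_*^2,\qquad
\|\mathcal PY\|_n\lesssim nL\,\|Dh_Y\|_n. \tag{14}
$$

Both bounds follow from (13). The first uses that projections contract. The second uses the identity $\|(\mathcal PY)^\sharp\|_*^2=\langle\mathcal PY,Dh_Y\rangle_n$.

Below, the subscripts lo and hi denote restriction to the corresponding frequencies.

*Step 3: low frequencies.* By Lemma A.1, $\|Dg\|_n^2\ge\|Dg\|^2/2$ for all $g$ with frequencies in $E_{\rm lo}$. By duality, there is $v$ with $v^\sharp_{\rm lo}=Z_{\rm lo}$ and

$$
\|v\|_n^2\le2\sum_{E_{\rm lo}}|Z_k|^2/|k_I|^2=O_P(B).
$$

Next apply Lemma A.1 on $E_{\rm hi}$ with $c_k=1/(n\mu_k)$. By (11), $\omega=O(1)$. Thus every $g$ with frequencies in $E_{\rm hi}$ satisfies

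$$
\|Dg\|_n^2\lesssim(t+n^{-1})\|g\|_{\mathcal H}^2\lesssim n^{-1}\|g\|_{\mathcal H}^2.
$$

Since $m_k\ge\nu/\mu_k$, this gives $\|v^\sharp_{\rm hi}\|_*^2\lesssim\|v\|_n^2/n$. Now $\mathcal PZ_{\rm lo}=v-\mathcal Pv^\sharp_{\rm hi}$, so (12) and (14) yield

$$
\|\mathcal PZ_{\rm lo}\|_n^2=O_P(LB)=o_P(1).
$$

*Step 4: high frequencies.* Write $Z_{\rm hi}=Y+Y'$, where $Y_k=m_k\mu_kZ_k^*/\nu$ on $E_{\rm hi}$. By (9) and (11), $\|Y'\|_*^2=o_P(1/(nL))$. Hence $\|\mathcal PY'\|_n=o_P(1)$.

For $b\in I$ and a sample point $x_l$,

$$
\partial_bh_Y(x_l)=\frac1{\nu n}\sum_{j=1}^n\ \sum_{k\in E_{\rm hi}}ik_b\mu_k\Big(\frac{\varepsilon_j}\tau+i\sum_{a\in R}k_a\psi_a(x_j)\Big)e_k(x_l-x_j).
$$

The term $j=l$ vanishes, by the symmetry $k_b\mapsto-k_b$. Given $x_l$, the other terms are independent and centered. Parseval's identity in $x_l$ gives

$$
\mathbb E\|Dh_Y\|_n^2\lesssim\frac1n\sum_{E_{\rm hi}}w_k|k_I|^2\mu_k^2\le t^2B.
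$$

By (14), $\|\mathcal PY\|_n^2=O_P((nLt)^2B)=O_P(L^{-1/2})$. Adding the three contributions gives $\|z\|_n=o_P(1)$. ∎

### A.5 Proof of Theorem 3.3(a)

Here $d\ge5$, so $s>7/2$. Define $N$ by $n=N^{2s+d-3}$. Then

$$
r:=r_n=N^{1/2-s},\qquad nr^2=N^{d-2}.
$$

Let $|g|_N^2=\|g\|^2+N^{-2s}\|g\|_{\mathcal H}^2$, so that $\|\partial_ag\|\le N|g|_N$. Apply Lemma A.1 with $c_k=N^{-2s}/\mu_k$ for values and $c_k=N^{2-2s}/\mu_k$ for derivatives. In both cases $\mathfrak n\lesssim N^d$. With high probability, for all $f,g\in\mathcal H$ and all $a$,

$$
|\langle f,g\rangle_n-\langle f,g\rangle|+N^{-2}|\langle\partial_af,\partial_ag\rangle_n-\langle\partial_af,\partial_ag\rangle|\le\delta\,|f|_N|g|_N, \tag{15}
$$

where $\delta\lesssim N^{3/2-s}\sqrt{\log n}=o(N^{-2})$.

*Step 1: an approximate solution.* Take $\lambda=r^2$ and define

$$
\xi_k=\frac1n\sum_j\varepsilon_je_{-k}(x_j),\qquad
M_k=1+\frac{|k_I|^2}N+\frac\lambda{\mu_k},\qquad
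\zeta=\sum_k\frac{\xi_k}{M_k}e_k.
$$

For all $g\in\mathcal H$,

$$
\langle\varepsilon,g\rangle_n=\langle\zeta,g\rangle+N^{-1}\langle D\zeta,Dg\rangle+\lambda\langle\zeta,g\rangle_{\mathcal H}. \tag{16}
$$

We claim that

$$
\sum_kM_k^{-1}\lesssim N^{d-1},\qquad \sum_kM_k^{-2}\lesssim N^{d-2}. \tag{17}
$$

For $|k|>N$, both bounds follow from $M_k\ge N(|k|/N)^{2s}$. For $|k|\le N$, the first follows from $M_k\ge(1+|k_I|^2)/N$ and $|I|\ge3$. For the second, fix $k_I$ and put $\theta=1+|k_I|^2/N$. The sum over $k_R$ is $O(\theta^{-2}N^p(\theta/N)^{p/(2s)})$. Summing over $|k_I|\le N$ gives at most a constant times

$$
N^{p+|I|/2}+N^{p+2}\sum_{\sqrt N<|k_I|\le N}|k_I|^{-4}(|k_I|/N)^{p/s}\lesssim N^{d-2},
$$

because $|I|\ge4$ and $p\ge1$.

Since $\mathbb E|\xi_k|^2=\sigma^2/n$, (17) gives $\mathbb E\|\zeta\|^2\lesssim r^2$ and $\mathbb E\|\zeta\|_{\mathcal H}^2\lesssim N^{d-1}/(n\lambda)=N$. Hence

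$$
|\zeta|_N=O_P(r). \tag{18}
$$

*Step 2: the choice of $\tau$.* For $b\in I$, the function $\partial_b\zeta$ is an i.i.d. average. The covariance of its summands has eigenvalues $\sigma^2k_b^2/M_k^2\lesssim N$. Its trace is of order $N^d$: the upper bound follows from (17), and the lower bound from frequencies whose coordinates are all of order $N$. Set

$$
\tau=N^{-1}\big(\mathbb E\|\partial_b\zeta\|^2\big)^{1/2}\asymp r.
$$

By symmetry, $\tau$ depends only on $n,d,p,s,\sigma$. Lemma A.2, (15) and (18) give

$$
\frac\tau{\|\partial_b\zeta\|_n}=\frac1N\big(1+O_P(N^{-1})\big). \tag{19}
$$

*Step 3: the residual.* Put $f^\circ=f^*+\zeta$. By (15) and (18), $\|\partial_af^\circ\|_n\ge\beta/2$ for all $a\in R$ with high probability. The objective (1) is then differentiable at $f^\circ$. By (16), half of its derivative in direction $g$ equals

$$
\begin{aligned}
\mathcal R(g)={}&\big(\langle\zeta,g\rangle_n-\langle\zeta,g\rangle\big)+\lambda\langle f^*,g\rangle_{\mathcal H}\\
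&+\sum_{b\in I}\Big(\tau\frac{\langle\partial_b\zeta,\partial_bg\rangle_n}{\|\partial_b\zeta\|_n}-\frac{\langle\partial_b\zeta,\partial_bg\rangle}N\Big)
+\tau\sum_{a\in R}\frac{\langle\partial_af^\circ,\partial_ag\rangle_n}{\|\partial_af^\circ\|_n}.
\end{aligned}
$$

Let $\|g\|_\lambda^2=\|g\|^2+\lambda\|g\|_{\mathcal H}^2\ge|g|_N^2$. The first two terms are $O_P(r)\|g\|_\lambda$. By (15), (18) and (19), the third is $O_P(r+\delta Nr)|g|_N$. For the fourth, integration by parts and (15) give

$$
|\langle\partial_af^\circ,\partial_ag\rangle_n|\le\|\partial_a^2f^*\|\,\|g\|+O_P(N^2r+N^2\delta)|g|_N=O_P(1)|g|_N.
$$

Thus $|\mathcal R(g)|\le O_P(r)\|g\|_\lambda$, uniformly in $g$.

*Step 4: conclusion.* For $g=\hat f-f^\circ$, strong convexity gives $\|g\|_n^2+\lambda\|g\|_{\mathcal H}^2\le|\mathcal R(g)|$. By (15), the left side is at least $\|g\|_\lambda^2/2$. Hence $\|g\|_\lambda=O_P(r)$. Together with (15) and (18), this gives $\operatorname{err}(\hat f)=O_P(r)$. All constants are uniform over $\mathcal F_p(\beta)$. ∎

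### A.6 Proof of Theorem 3.3(b)

Keep the notation $N,r,\xi_k$, and let $K=\lfloor r^{-1/s}\rfloor<N$. Take

$$
f^*(x)=A\Big(\sum_{a=1}^p\cos x^{(a)}+K^{-s}\cos Kx^{(1)}\Big),
$$

where the constant $A>0$ is small enough that $\|f^*\|_{\mathcal H}\le1$. Then $f^*\in\mathcal F_p(A/2)$.

Fix a small $\eta\in(0,1)$. Suppose that some tuning gives $\operatorname{err}(\hat f)\le\eta r$, and put $\Delta=\hat f-f^*$. We derive a contradiction on events of high probability that do not depend on the tuning. The constants $c,C$ do not depend on $\eta$.

*Step 1: a bound on the penalties.* Since $nr^2\to\infty$, we may assume that $|\langle\varepsilon,f^*\rangle_n|\le\eta r$ and $\|\varepsilon\|_n\le2\sigma$. Taking $g=\hat f$ in (2) gives, for every tuning,

$$
\tau\Omega_n(\hat f)+\lambda\|\hat f\|_{\mathcal H}^2=\langle\varepsilon-\Delta,f^*+\Delta\rangle_n\le\eta r+C\|\Delta\|_n. \tag{20}
$$

Under our supposition, the right side is at most $C\eta r$.

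*Step 2: $\tau\le C\eta r$.* Let $h=n^{-1/d}$. Call a sample point isolated if no other sample point lies within distance $2h$. The number of isolated points has mean at least $cn$. Moving one point changes this number by at most a constant, by a packing argument. The Efron–Stein inequality therefore shows that a constant fraction of the points are isolated with high probability.

Fix a smooth function $\varphi$ supported in the unit ball and equal to one near zero. Let

$$
g(x)=\sum_{x_i\text{ isolated}}\varepsilon_i\,\varphi\big((x-x_i)/h\big).
$$

Its gradient vanishes on the sample. With high probability, $\langle\varepsilon,g\rangle_n\ge c$ and $\|g\|_n\le2\sigma$. The supports are disjoint, so $\|g\|_{H^j}\lesssim h^{-j}$ for each fixed integer $j$, and interpolation gives $\|g\|_{\mathcal H}\lesssim h^{-s}$.

Inserting $g$ in (2) yields $\lambda\|\hat f\|_{\mathcal H}\ge ch^s$. Dividing (20) by this bound gives $\|\hat f\|_{\mathcal H}\le Crh^{-s}$.

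Now apply Lemma A.1 with $T=\partial_1$ and $c_k=N_1^{2-2s}/\mu_k$, where $N_1=(n/\log^2n)^{1/d}$. We obtain

$$
\|\partial_1\Delta\|_n\lesssim N_1\|\Delta\|+N_1^{1-s}\|\Delta\|_{\mathcal H}\lesssim(\log n)^C\,\frac rh+o(1).
$$

This tends to zero, since $r/h=N^{-(2s-3)(d-2)/(2d)}$. Hence $\|\partial_1\hat f\|_n\ge c$, and (20) gives $\tau\le C\eta r$.

*Step 3: $\lambda<r^2$.* Suppose instead that $\lambda\ge r^2$. Then (20) gives $\|\hat f\|_{\mathcal H}^2\le C/r$. Take $g=\cos Kx^{(1)}$. For small $\eta$ we have $\langle\hat f,g\rangle\ge Ar/4$, so

$$
\lambda\langle\hat f,g\rangle_{\mathcal H}=\lambda(1+K^2)^s\langle\hat f,g\rangle\ge cr.
$$

Moreover, $\langle\partial_1\hat f,\partial_1g\rangle=K^2\langle\hat f,g\rangle\ge0$. By (4), the empirical version of this inner product differs from it by $O_P(K/\sqrt{nr})$. This is $o_P(1)$, because $nr\ge1/r\ge K^s$.

By Step 2, the right side of (2) is therefore at least $cr-o(r)$. The left side is at most $2\eta r$ with high probability. For small $\eta$ this is impossible.

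*Step 4: the remaining noise.* Take $g=\sum_{N\le|k|\le2N}\xi_ke_k$. Then $\langle\varepsilon,g\rangle_n=\|g\|^2$, and Lemma A.2 gives

$$
\|g\|\ge c\sqrt{N^d/n}=cNr.
$$

The target has no frequencies in this range. Using (2), (15) and Steps 2 and 3,

$$
\begin{aligned}
\|g\|^2&\le\|\Delta\|_n\|g\|_n+\tau\Omega_n(g)+\lambda\langle\Delta,g\rangle_{\mathcal H}\\
&\le C\eta r\,\big(1+N+r^2N^{2s}\big)\|g\|\le C\eta Nr\,\|g\|.
\end{aligned}
$$

This is a contradiction for small $\eta$, which proves the first assertion.

*Step 5: the $L^2$ error alone.* Let $\lambda\ge n^{1/2-2s/d}$. Lemma A.1 gives

$$
\|\Delta\|_n^2\le2\|\Delta\|^2+N_1^{-2s}\|\Delta\|_{\mathcal H}^2.
$$

We have $N_1^{-2s}=o(r^2)$ and $N_1^{-2s}/\lambda=o(r)$. By (20), the last term is at most $o(r)(r+\|\Delta\|_n)$. Hence $\|\Delta\|_n\le2\|\Delta\|+o(r)$, uniformly over these tunings, and the lower bound transfers to $\|\Delta\|$. ∎

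## Appendix B. Examples

In each case we verify (3) with two scales $K=n^{\alpha'}$ and $Q=n^\alpha$, where $\alpha'<\alpha$. On each set $\Lambda$ below, $\mu_k\lesssim1/n\lesssim\tau$, and the other properties of a block are immediate.

### B.1 Proof of Proposition 4.1

Since $s>3/2$, we can choose $1/3<\alpha'<\alpha<1-1/s$. Fix $a\in R$ and $b\in I$. Take $t=Q^{-2s}$ and

$$
\Lambda=\{k:\ K\le|k_a|\le2K,\ |k_b|=1,\ \text{all other coordinates zero}\}.
$$

Then $|\Lambda|\asymp K$, $t_\Lambda\asymp K^{-2s}$, and $W_\Lambda\asymp K(\tau^{-2}+K^2)/n\to\infty$.

The three sums

$$
\sum_k(|k_I|^2\mu_k)^\theta,\qquad\sum_k\mu_k^\theta,\qquad\sum_k|k|^2\mu_k^\theta
$$

are finite when $\theta$ exceeds $1/(2s-2)$, $1/(2s)$ and $3/(2s)$ respectively. All three thresholds are below one. Using $\min(1,x)\le x^\theta$, we obtain

$$
\mathcal N(t)\le n^{\alpha s/(s-1)+o(1)},\qquad n\mathcal A(t)\le n^{o(1)}Q(\tau^{-2}+Q^2).
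$$

The first quantity is $o(n/\log n)$, and

$$
(t/t_\Lambda)^2\mathcal A(t)/W_\Lambda\le n^{o(1)}(K/Q)^{4s-3}\to0.
$$

Theorem 3.1 applies. ∎

### B.2 Proof of Proposition 4.2

*Sobolev kernel, case (a).* Since $s>d+1$, we can choose $1/(d+1)<\alpha'<\alpha<(s-1)/(sd)$. Take $t=Q^{-2s}$ and

$$
\Lambda=\{k:\ K\le|k_a|\le2K\text{ for all }a\in R,\ |k_I|=1\}.
$$

Then $W_\Lambda\asymp K^{d-1}(\tau^{-2}+K^2)/n\to\infty$. Both $|\Lambda|$ and $\mathcal N(t)\lesssim t^{-d/(2s-2)}$ are $o(n/\log n)$. Summing first over $k_R$, with $Q_j=Qj^{1/s}$, gives

$$
n\mathcal A(t)\lesssim\sum_{j\ge1}j^{-2}Q_j^{d-1}(\tau^{-2}+Q_j^2)\lesssim Q^{d-1}(\tau^{-2}+Q^2),
$$

where the series converges because $s>d+1$. Hence $(t/t_\Lambda)^2\mathcal A(t)/W_\Lambda\lesssim(K/Q)^{4s-d-1}\to0$.

*Sobolev kernel, case (b).* Choose $1/(d+1)<\alpha'<\alpha<1/d$. Take $t=Q^{2-2s}$ and

$$
\Lambda=\{k:\ K\le|k_a|\le2K\text{ for all }a\}.
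$$

Then $\mathcal N(t)+|\Lambda|\lesssim Q^d$. Also $W_\Lambda\asymp K^{d-2}(\tau^{-2}+K^2)/n$, which diverges when $\alpha'$ is close enough to $1/d$. Splitting the sum at $|k|=Q$ and using $|I|\ge2$ gives

$$
n\mathcal A(t)\lesssim Q^{d-2}(\tau^{-2}+Q^2)\log n.
$$

Hence $(t/t_\Lambda)^2\mathcal A(t)/W_\Lambda\lesssim(K/Q)^{4s-4-d}\log n\to0$.

*Gaussian kernel.* Use the same two blocks, with $1/(d+1)<\alpha'<\alpha<1/d$ and $\alpha'$ close to $1/d$. As above, $W_\Lambda\to\infty$. Take $t=e^{-\ell Q^2}$. Then $\mathcal N(t)+|\Lambda|\lesssim Q^d$ and $t_\Lambda\ge e^{-4d\ell K^2}$. Since $\tau^{-2}\le n$ for large $n$, we have $\mathcal A(t)\lesssim1/t$. Therefore

$$
(t/t_\Lambda)^2\mathcal A(t)\lesssim e^{-\ell Q^2+8d\ell K^2}\to0.
$$

Theorem 3.1 applies in all cases. ∎
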